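# Necessary and Sufficient Conditions for Polyextremal Duality under All Couplings

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Charnes, Gribik, Kortanek and Levine reduced the saddle value problem for a concave-convex function $g(p)+p^TAq+h(q)$, on closed convex sets in finite dimensions, to a dual pair of separably-infinite programs. Besides finiteness of the upper and lower values, they assumed closed moment cones, a restriction on vertical hyperplanes, and two recession conditions. We determine exactly which pairs of players satisfy their conclusion under every coupling with finite values. A coupling consists of a matrix $A$ and piecewise linear concave and convex terms added to $g$ and $h$. We also characterize, under all couplings, equality of finite values without attainment, and perfect duality.

In each case the opponent enters a player's condition only through one integer. For $g=h=0$ the conditions are geometric, and they identify all pairs of closed convex sets on which every biaffine game is in perfect duality. A sufficient condition for a single game contains the original theorem.

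**Key Words.** Saddle Values, Separably-Infinite Programs, Unbounded Strategy Sets, Perfect Duality, Projections of Convex Sets.

### Table of Contents

1. Introduction: Saddle Value Problems on Two Unbounded Sets
2. Definitions Underlying the Duality Conditions
3. Constructing the Programs, Reduced Games, and Test Games
4. The Main Duality Theorems
5. Relation of the Conditions to the Literature
6. A Simple Example of Two Rival Producers
7. Conclusions

Appendix

References

## 1. Introduction: Saddle Value Problems on Two Unbounded Sets

A matrix game with polyhedral side constraints is solved by two dual linear programs, as Charnes [5] showed in 1953. The polyhedra need not be bounded: a saddle point exists as soon as the upper and lower values are finite, see Wolfe [20]. Charnes, Gribik, Kortanek and Levine [6] extended the construction to the problems

$$\text{find}\quad V_M=\sup_{p\in P}\inf_{q\in Q}\{g(p)+p^TAq+h(q)\},$$

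$$\text{find}\quad V_N=\inf_{q\in Q}\sup_{p\in P}\{g(p)+p^TAq+h(q)\},$$

with $P,Q$ closed and convex, $g$ concave, and $h$ convex. Their main result [6, Theorem 3] gives optimal solutions of two dual separably-infinite programs, and from these a saddle point.

That theorem forbids every direction in which a player can move to infinity without loss. Such directions are harmless in polyhedral games. In general they are not, and Section 6 contains a game with $V_M=0$ and $V_N=1$. This raises the question of which pairs of players behave as polyhedral ones do, however they are coupled.

We answer it by separating the players. Each player has an *index*, which for a bare constraint set counts the dimensions in which the set is unbounded. We prove that a pair has no finite gap, under all couplings by a matrix and piecewise linear terms, exactly when neither player has a finite Lagrangian gap in certain one-person problems. The number of linear equations allowed in those problems is the index of the opponent. The same rule governs perfect duality and the existence of saddle points.

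For $g=h=0$, a second integer, the *depth*, is read from the linear images of a set. The absence of finite gaps under all couplings is then equivalent to

$$\operatorname{ind}Q\le\operatorname{dep}P\qquad\text{and}\qquad\operatorname{ind}P\le\operatorname{dep}Q .$$

Every positive index occurs with every finite depth. In particular, two sets can each have a gap against a polyhedral opponent and never have a finite gap against each other.

Sufficiency is proved by removing one direction of recession at a time. This combines facial reduction, due to Borwein and Wolkowicz [4], with projection along recession directions as in Abrams [1]. The main work is to show that the stated number of equations keeps both values unchanged. For necessity, lexicographic separation [11] lets an arbitrary opponent act as a vector of Lagrange multipliers.

We begin with the data and the one-person problems.

## 2. Definitions Underlying the Duality Conditions

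The two players are described by

(i) a closed concave function $g<+\infty$ and a closed convex set $P\subset\mathbb R^m$ meeting $\operatorname{dom}g$, and

(ii) a closed convex function $h>-\infty$ and a closed convex set $Q\subset\mathbb R^n$ meeting $\operatorname{dom}h$.

With $\delta$ denoting an indicator function, put

$$f=-g+\delta_P,\qquad k=h+\delta_Q,\qquad K(p,q)=-f(p)+p^TAq+k(q).$$

The game is played on $\operatorname{dom}f\times\operatorname{dom}k$. In terms of conjugates,

$$V_M=\sup_p\{-f(p)-k^*(-A^Tp)\},\qquad V_N=\inf_q\{k(q)+f^*(Aq)\}.$$

Let $P_\infty$ and $Q_\infty$ be the sets on which these two objectives are finite. We retain the first assumption of [6], but impose it only where stated.

**Assumption 1.** $P_\infty$ and $Q_\infty$ are non-empty. Equivalently, $V_M$ and $V_N$ are finite.

As in [6], the data are given by linear inequalities over arbitrary index sets:

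$$p_0\le -f(p)\iff v_0(\sigma)p_0+v(\sigma)^Tp\le v_{m+1}(\sigma)\quad\text{for all }\sigma\in J,\tag{1}$$

$$q_0\ge k(q)\iff u_0(\gamma)q_0+u(\gamma)^Tq\ge u_{n+1}(\gamma)\quad\text{for all }\gamma\in U.\tag{2}$$

The constraints of $P$ and $Q$ are included here as inequalities with $v_0=0$ and $u_0=0$. A *generalized finite sequence* is a real function of finite support on an index set. Each such sequence $\lambda\ge0$ with $\sum\lambda(\gamma)u_0(\gamma)=1$ yields an affine minorant of $k$,

$$\ell_\lambda(q)=\sum_\gamma\lambda(\gamma)\,[u_{n+1}(\gamma)-u(\gamma)^Tq].$$

**Definition.** System (2) is *exact* if every affine minorant $\ell$ of $k$ satisfies $\ell\le\ell_\lambda$ for some $\lambda$. It is *tight* if, for every such $\ell$ and every $\varepsilon>0$, some $\lambda$ gives $\ell-\varepsilon\le\ell_\lambda$. The same terms apply to (1), with the minorants $\sum\eta(\sigma)[v(\sigma)^Tp-v_{m+1}(\sigma)]$ of $f$.

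An exact system always exists, since one may list all valid inequalities.

Below, *piecewise linear* means a maximum of finitely many affine functions.

**Definition.** A *coupling* is a triple $(A,\pi,\rho)$ with $\pi,\rho$ piecewise linear. Its game has the data $f+\pi$, $A$, $k+\rho$. If $\rho=\max_j\ell_j$, the system for $k+\rho$ consists of the copies of (2) with $q_0-\ell_j(q)$ in place of $q_0$. The system for $f+\pi$ is formed in the same way. The coupling is *affine* if $\pi$ and $\rho$ are affine.

**Definition.** For $w\in\operatorname{dom}k^*$, let $\Lambda(k,w)$ be the subspace of all $e$ such that $w\pm\varepsilon e\in\operatorname{dom}k^*$ for some $\varepsilon>0$. Put

$$\operatorname{ind}(k,w)=\operatorname{codim}\Lambda(k,w),\qquad \operatorname{ind}k=\max_w\operatorname{ind}(k,w).$$

We call $\operatorname{ind}k$ the *index* of $k$.

**Definition.** A *test of $f$ of order $s$* is a pair $(E,\pi)$, where $E$ is a non-empty affine set of codimension at most $s$ and $\pi$ is piecewise linear. Let $E^0$ be the space of affine functions vanishing on $E$, and put

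$$\operatorname{val}=\inf_E(f+\pi),\qquad \operatorname{lag}=\sup_{b\in E^0}\ \inf_{\mathbb R^m}(f+\pi+b)\ \le\ \operatorname{val}.$$

The test is

- *consistent* if $\operatorname{val}<+\infty$, *dual consistent* if $\operatorname{lag}>-\infty$, and *doubly consistent* if both hold;
- *normal* if $\operatorname{val}=\operatorname{lag}$;
- *solvable* if both values are finite, equal, and attained.

Exchanging the players replaces $(f,k,A)$ by $(k,f,-A^T)$ and $K$ by $-K$. Every definition and lemma is understood to include its counterpart under this exchange.

We use three standard facts from Rockafellar [16].

**(F1)** If $\varphi$ is proper convex and $\pi=\max_j\ell_j$ is piecewise linear, then $\inf(\varphi+\pi)=\inf(\varphi+\ell)$ for some convex combination $\ell$ of the $\ell_j$ (Theorem 21.1).

**(F2)** If $-A^Tp\in\operatorname{ri}\operatorname{dom}k^*$ for some $p\in\operatorname{ri}\operatorname{dom}f$, then $V_M=V_N$, and $V_N$ is attained if finite (Corollary 31.2.1).

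**(F3)** Let $\varphi$ be proper convex, let $a$ be an affine map, and suppose that $\omega(z)=\inf\{\varphi(p):a(p)=z\}$ is finite at $0$. If $\omega$ is lower semicontinuous at $0$, then $\omega(0)=\sup_y\inf(\varphi+y^Ta)$. If $0\in\operatorname{ri}\operatorname{dom}\omega$, this holds with the supremum attained (Theorems 12.2 and 23.4).

## 3. Constructing the Programs, Reduced Games, and Test Games

In the notation (1), (2), the programs of [6] are as follows, with $\lambda$ and $\eta$ generalized finite sequences.

**Program I.** Find $V_I=\sup\ p_0+\sum_\gamma u_{n+1}(\gamma)\lambda(\gamma)$ subject to the inequalities in (1) and

$$\sum_\gamma\lambda(\gamma)u(\gamma)=A^Tp,\qquad\sum_\gamma\lambda(\gamma)u_0(\gamma)=1,\qquad\lambda\ge0.$$

**Program II.** Find $V_{II}=\inf\ q_0+\sum_\sigma v_{m+1}(\sigma)\eta(\sigma)$ subject to the inequalities in (2) and

$$\sum_\sigma\eta(\sigma)v(\sigma)=Aq,\qquad\sum_\sigma\eta(\sigma)v_0(\sigma)=1,\qquad\eta\ge0.$$

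**Lemma 1.** *Always $V_I\le V_M\le V_N\le V_{II}$. If feasible solutions of I and II have equal objective values, their components $p,q$ form a saddle point. If (2) is tight, then $V_I=V_M$. If (2) is exact, every $p\in P_\infty$ attaining $V_M$ extends to an optimal solution of I.*

*Proof.* For a feasible $(p_0,p,\lambda)$ we have $\ell_\lambda(q)=\ell_\lambda(0)-p^TAq\le k(q)$. Hence its objective value $p_0+\ell_\lambda(0)$ is at most $\inf_qK(p,q)$. With the symmetric inequality, this proves the first two statements.

For $p\in P_\infty$, let $c=\inf_q\{p^TAq+k(q)\}$. Then $c-p^TAq$ is an affine minorant of $k$. Any $\ell_\lambda$ lying above $c-\varepsilon-p^TAq$ has slope $-A^Tp$. So $(-f(p),p,\lambda)$ is feasible, with value at least $\inf_qK(p,q)-\varepsilon$. Tightness allows every $\varepsilon>0$, and exactness allows $\varepsilon=0$. ∎

**Lemma 2.** *Adding a piecewise linear $\rho$ to $k$ preserves tightness and exactness, and $\operatorname{ind}(k+\rho)\le\operatorname{ind}k$.*

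*Proof.* Let $\rho=\max_j\ell_j$. By (F1), the affine minorants of $k+\rho$ are precisely the sums of an affine minorant of $k$ and a convex combination $\sum\mu_j\ell_j$. The weights $\lambda(\gamma)\mu_j$ in the new system yield $\ell_\lambda+\sum\mu_j\ell_j$, which proves the first assertion. The same description shows that $\operatorname{dom}(k+\rho)^*$ is a union of translates of $\operatorname{dom}k^*$, which proves the second. ∎

Call $d\ne0$ an *escape direction* of player II, the minimizer, if

$$w^Td+p^TAd\le0\qquad\text{for all }w\in\operatorname{dom}k^*,\ p\in\operatorname{dom}f.\tag{3}$$

If there is none, no hyperplane separates $\operatorname{dom}k^*$ from $-A^T\operatorname{dom}f$. Their relative interiors then meet, and (F2) applies [16, Theorems 6.6 and 11.3].

We shall remove escape directions under any one of three hypotheses.

**(Ha)** Both $f$ and $k$ are finite at $0$ and bounded below. Put $r=\operatorname{ind}(f,0)$ and $s=\operatorname{ind}(k,0)$. Every test of $f$ of order $s$, or of $k$ of order $r$, is normal provided that its affine set contains $0$ and its piecewise linear term is bounded below.

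**(Hb)** $f(0)$ is finite and $k$ is bounded below. Put $r=\operatorname{ind}f$ and $s=\operatorname{ind}(k,0)$. Every test $(E,\pi)$ of $f$ of order $s$ with $0\in E$ is normal. So is every test $(E,\rho)$ of $k$ of order $r$ with $\rho$ bounded below.

**(Hc)** Hypothesis (Ha) holds with "solvable" in place of "normal."

Assume one of these, and let $d$ satisfy (3). Since $0\in\operatorname{dom}f$ and $0\in\operatorname{dom}k^*$,

$$w^Td\le0\ \text{ on }\operatorname{dom}k^*,\qquad p^TAd\le0\ \text{ on }\operatorname{dom}f.\tag{4}$$

Hence $k(q+td)$ and $f^*(z+tAd)$ are non-increasing in $t$.

Let $\hat k$ be the lower semicontinuous hull of $q\mapsto\inf_tk(q+td)$. It is proper convex, bounded below, and constant along $d$. The *reduced game* on $\mathbb R^m\times d^\perp$ has the same bilinear term and the data

$$f_1=f+\delta_H,\quad\text{where }H=\{p:p^TAd=0\},\qquad k_1=\hat k|_{d^\perp}.$$

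Denote its values by $V_M'$ and $V_N'$. For every continuous real function $\chi$ that is constant along $d$,

$$\inf(k+\chi)=\inf(\hat k+\chi)=\inf_{d^\perp}(k_1+\chi).\tag{5}$$

In particular, $k_1^*=k^*$ on $d^\perp$. We write $\nu(q)$ for the $\ell^1$-norm of the orthogonal projection of $q$ on $d^\perp$.

**Lemma 3.** *The reduced game satisfies the same hypothesis as the original game. It has the same maximin objective, so $V_M'=V_M$.*

*Proof.* For $p\in P_\infty$, take $w=-A^Tp$ in (4). This gives $p\in H$. On $H$ we have $A^Tp\in d^\perp$, so the two maximin objectives agree by (5).

By (4), $\Lambda(k,0)\subset d^\perp$. Thus $s\ge1$ and $\operatorname{ind}(k_1,0)=s-1$.

Under (Ha) or (Hc), the inequality $f_1^*\le f^*$ gives $\operatorname{ind}(f_1,0)\le r$. Under (Hb), normality of the tests $(H,-z^Tp)$ gives

$$f_1^*(z)=\inf_tf^*(z+tAd).\tag{6}$$

Then $\operatorname{dom}f_1^*=\operatorname{dom}f^*+\mathbb RAd$, whence $\operatorname{ind}f_1\le r$.

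Let $(E,\pi)$ be a test of $f_1$ of order $s-1$ with $0\in E$. Then $(E\cap H,\pi)$ is a test of $f$ of order $s$, with the same primal problem. Every $b\in(E\cap H)^0$ is a sum $b'+b''$ with $b'\in E^0$ and $b''\in H^0$, and

$$\inf(f+\pi+b)\le\inf(f_1+\pi+b').$$

So normality and solvability pass from the test of $f$ to the test of $f_1$.

Finally, let $(E,\rho)$ be a test of $k_1$. Extend $\rho$ to be constant along $d$. The test $(E+\mathbb Rd,\rho)$ of $k$ has the same order and, by (5), the same dual objective. Projection on $d^\perp$ carries its feasible points into $E$ without increasing the primal objective. Again normality and solvability are inherited. ∎

**Lemma 4.** *Under (Ha) or (Hb), $V_N\le V_N'$.*

*Proof.* Put $\psi(q)=f_1^*(Aq)$. This function is constant along $d$, and $V_N'=\inf(\hat k+\psi)$. We prove

$$V_N\le\inf(k+\psi)\le\inf(\hat k+\psi).\tag{7}$$

*The first inequality.* Let $\theta(z)=\inf_tf^*(z+tAd)$. Evaluating the minimax objective at $q+td$ and letting $t\to+\infty$ gives

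$$V_N\le k(q)+\theta(Aq)\qquad\text{for all }q.\tag{8}$$

Under (Hb), this and (6) suffice.

Under (Ha), fix $q$ with $k(q)+\psi(q)<\infty$. Consider the test $(H,\pi)$ of $f$, where

$$\pi(p)=\max\{-k(0),\,-k(q)-p^TAq\}.$$

It is normal, and $\operatorname{val}\ge-k(q)-\psi(q)$. For each real $\tau$, (F1) supplies $t\in[0,1]$ such that

$$\inf_p\{f(p)+\pi(p)-\tau p^TAd\}=-(1-t)k(0)-tk(q)-f^*(tAq+\tau Ad).$$

By convexity and (8), the right side is at most $-k(tq)-\theta(tAq)\le-V_N$. Thus $\operatorname{lag}\le-V_N$, and $V_N\le k(q)+\psi(q)$.

*The second inequality.* Suppose that $\hat k(q_2)<\infty$ and that $E$ is an affine set through $q_2$ with the following properties:

- $E$ has codimension at most $r$, and $E+\mathbb Rd=E$;
- $\psi$ is finite on a neighborhood of $q_2$ in $E$;
- under (Ha), $0\in E$.

For $C>0$, the test $(E,\,C\nu(\cdot-q_2))$ of $k$ is normal. Every $b\in E^0$ is constant along $d$ and vanishes at $q_2$, so (5) gives $\operatorname{lag}\le\hat k(q_2)$. Hence some $q^C\in E$ satisfies

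$$k(q^C)+C\nu(q^C-q_2)\le\hat k(q_2)+1/C.$$

Since $k$ is bounded below, $\nu(q^C-q_2)\to0$ as $C\to\infty$. The convex function $\psi|_E$ is continuous at $q_2$ and constant along $d$, so $\psi(q^C)\to\psi(q_2)$. Therefore

$$\inf(k+\psi)\le\hat k(q_2)+\psi(q_2).\tag{9}$$

Now take any $q_1$ with $\hat k(q_1)+\psi(q_1)<\infty$. Under (Hb), apply (9) with

$$q_2=q_1,\qquad E=q_1+\{q:Aq\in\Lambda(f_1,Aq_1)\}.$$

The codimension is at most $\operatorname{ind}f_1\le r$.

Under (Ha), let $E_1=\{q:Aq\in\Lambda(f_1,0)\}$ and $E=E_1+\mathbb Rq_1$. These subspaces contain $d$ and have codimension at most $r$. The function $\psi$ is finite at $q_1$ and near $0$ in $E_1$. By convexity it is finite near $tq_1$ in $E$, for $0<t<1$. Thus (9), with $q_2=tq_1$, gives

$$\inf(k+\psi)\le(1-t)(\hat k+\psi)(0)+t(\hat k+\psi)(q_1).$$

Letting $t\uparrow1$ completes the proof of (7). ∎

**Lemma 5.** *Under (Hc), if $(p^*,q_1)$ is a saddle point of the reduced game, then $(p^*,q_1+\tau d)$ is a saddle point of $K$ for all large $\tau$.*

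*Proof.* We have $p^*\in H$, and $q_1$ minimizes $\hat k(q)+p^{*T}Aq$ on $\mathbb R^n$. Choose $C\ge1$ such that $(C-1)\nu(q)\ge|p^{*T}Aq|$ for all $q$. Then

$$k(q)+C\nu(q-q_1)\ge\hat k(q_1)+\nu(q-q_1).$$

By (5), the left side has infimum $\hat k(q_1)$. It is the objective of a solvable test of order $0$, so the infimum is attained. The minimizer must have the form $q_1+\tau_1d$. By monotonicity along $d$, $k(q_1+\tau d)=\hat k(q_1)$ for all $\tau\ge\tau_1$. Each of these points minimizes $K(p^*,\cdot)$.

Next let $\pi(p)=\max\{-(p-p^*)^TAq_1,\,-1\}$. The point $p^*$ minimizes $f+\pi$ on $H$. Solvability of $(H,\pi)$ gives $\tau_2$ such that $p^*$ minimizes $f(p)+\pi(p)-\tau_2p^TAd$ on $\mathbb R^m$.

Near $p^*$ only the first piece of $\pi$ is active. By convexity, $p^*$ therefore minimizes $f(p)-p^TA(q_1+\tau_2d)$. By (4) and $p^*\in H$, this remains true with any $\tau\ge\tau_2$ in place of $\tau_2$. ∎

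The last lemma goes in the opposite direction and turns a test into a game.

**Lemma 6.** *Let $(E,\pi)$ be a test of $f$ of order $s=\operatorname{ind}k$, with $\operatorname{val}>-\infty$. There is a coupling for which*

(i) *$V_M=-\operatorname{val}$ and $V_N\ge-\operatorname{lag}$;*

(ii) *$V_N<+\infty$ if the test is dual consistent;*

(iii) *the existence of a saddle point implies that the test is solvable.*

*If $\pi$ is affine, an affine coupling achieves (i). If in addition the test is inconsistent, an affine coupling achieves both (i) and (ii).*

*Proof.* Call a vector *lexicographically positive* if it has a non-zero entry and the first such entry is positive. Let $T$ be a convex cone containing $0$, and let $\Lambda=T\cap(-T)$. Then $\Lambda^\perp$ has an orthonormal basis $(e_i)$ such that $(e_i^Tx)_i$ is zero or lexicographically positive for every $x\in T$. Indeed, unless $T$ is the whole space, it lies in a half-space $e_1^Tx\ge0$, where necessarily $e_1\perp\Lambda$. Repeat the argument with $T\cap e_1^\perp$ inside $e_1^\perp$.

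Choose $\bar w$ with $\operatorname{ind}(k,\bar w)=s$, and put $k_0(q)=k(q)-\bar w^Tq+k^*(\bar w)$. Then $\inf k_0=0$. Let $e_1,\dots,e_s$ be a basis as above for the cone $\mathbb R_+\operatorname{dom}k_0^*$.

Write $E=a^{-1}(0)$ with $a:\mathbb R^m\to\mathbb R^s$ affine, and apply the same construction to $T=\mathbb R_+a(\operatorname{dom}f)$. After a change of coordinates, $a=(a',a'')$ with $a'=(a_1,\dots,a_j)$, where

- $a'(p)$ is zero or lexicographically positive for all $p\in\operatorname{dom}f$;
- $\{0\}\times\mathbb R^{s-j}\subset T$.

If $j<s$, the second property makes $0$ an interior point of $a''(\operatorname{dom}f\cap\{a'=0\})$. The test is then consistent, and (F3) gives $\zeta$ with

$$\inf_{a'=0}(f+\pi+\zeta^Ta'')=\operatorname{val}.\tag{10}$$

If $j=s$, then $a''$ is absent and (10) is the definition of val.

For constants $C\ge0$ and $c_1,\dots,c_j$, define

$$K(p,q)=-f(p)-\pi(p)-\zeta^Ta''(p)-C\|a''(p)\|_1+\sum_{i\le j}a_i(p)(e_i^Tq-c_i)+k_0(q).$$

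This is the payoff of a coupling.

If $p\in\operatorname{dom}f$ and $a'(p)\ne0$, then $-\sum_{i\le j}a_i(p)e_i\notin\operatorname{dom}k_0^*$, by the choice of the $e_i$. Hence $\inf_qK(p,q)=-\infty$. So (10) gives $V_M=-\operatorname{val}$.

For each $q\in\operatorname{dom}k$, applying (F1) to $C\|a''\|_1$ gives $b_q\in E^0$ with

$$\sup_pK(p,q)=k_0(q)-\inf(f+\pi+b_q)\ge-\operatorname{lag}.\tag{11}$$

This proves (i) for every choice of the constants.

For (ii), take $y=(y',y'')$ with $\inf(f+\pi+y^Ta)>-\infty$, and fix $q^0\in\operatorname{dom}k$. If $c_i=y_i+e_i^Tq^0$ and $C>\|y''-\zeta\|_\infty$, then $\sup_pK(p,q^0)<\infty$.

For (iii), take $C>0$, and let $(p^*,q^*)$ be a saddle point. Since $p^*$ attains $V_M$, we have $a'(p^*)=0$, and (10) forces $a''(p^*)=0$. Thus $p^*$ attains val. Since $k_0\ge0$, equation (11) gives $\inf(f+\pi+b_{q^*})\ge\operatorname{val}$. So the test is solvable.

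For the last two assertions take $C=0$, and recall that $a''$ is absent when the test is inconsistent. ∎

## 4. The Main Duality Theorems

We first treat a single game. Given $\bar p\in P_\infty$ and $\bar q\in Q_\infty$, the *anchored tests* are

- the tests $(E,\pi)$ of $f$ of order $\operatorname{ind}(k,-A^T\bar p)$ with $\bar p\in E$ and $\pi(p)+p^TA\bar q$ bounded below;
- the tests $(E,\rho)$ of $k$ of order $\operatorname{ind}(f,A\bar q)$ with $\bar q\in E$ and $\rho(q)-\bar p^TAq$ bounded below.

All of them are doubly consistent.

**Theorem 1.**

(a) *If, for some $\bar p\in P_\infty$ and $\bar q\in Q_\infty$, all anchored tests are normal, then $V_M=V_N$.*

(b) *Suppose that $P_\infty\ne\emptyset$. If all consistent tests of $f$ of order $\operatorname{ind}k$ and all dual consistent tests of $k$ of order $\operatorname{ind}f$ are normal, then $V_M=V_N$.*

(c) *If, for some $\bar p\in P_\infty$ and $\bar q\in Q_\infty$, all anchored tests are solvable, then $K$ has a saddle point.*

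*In each case, if (1) and (2) are tight, then $V_I=V_M=V_N=V_{II}$. In case (c), if they are exact, then Programs I and II have optimal solutions, and any two such solutions give a saddle point.*

*Proof.* The identity

$$K(\bar p+p,\bar q+q)=-[f(\bar p+p)-p^TA\bar q]+p^TAq+[k(\bar q+q)+\bar p^TAq]+\bar p^TA\bar q$$

reduces (a) and (c) to games satisfying (Ha) and (Hc). With any $\bar p\in P_\infty$ and $\bar q=0$, it reduces (b) to a game satisfying (Hb).

Under (Ha) or (Hb), use induction on $n$. If player II has no escape direction, as happens when $n=0$, then (F2) gives $V_M=V_N$. Otherwise Lemmas 3 and 4 and the induction hypothesis give

$$V_N\le V_N'=V_M'=V_M\le V_N.$$

Hypothesis (Hc) is symmetric in the players, and here we use induction on $m+n$. If neither player has an escape direction, (F2) and its counterpart give a saddle point. Otherwise we may suppose that player II has one. By Lemma 3 and induction, the reduced game has a saddle point, and Lemma 5 lifts it.

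The statements about the programs follow from Lemma 1. ∎

When the coupling is allowed to vary, conditions of this kind are also necessary. This is the main result of the paper.

**Theorem 2.** *Consider the tests of $f$ of order $\operatorname{ind}k$ together with the tests of $k$ of order $\operatorname{ind}f$.*

(a) *The equalities $V_I=V_M=V_N=V_{II}$ hold under every coupling satisfying Assumption 1 if and only if both systems are tight and every doubly consistent test is normal.*

(b) *(Perfect duality.) These equalities hold under every coupling for which $P_\infty$ or $Q_\infty$ is non-empty if and only if both systems are tight and every test that is consistent or dual consistent is normal. The equivalence remains true if only affine couplings are considered.*

(c) *Programs I and II have optimal solutions with $V_I=V_{II}$ under every coupling satisfying Assumption 1 if and only if both systems are exact and every doubly consistent test is solvable. Any two optimal solutions then give a saddle point.*

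*Proof. Sufficiency.* A test $(E,\pi')$ of $f+\pi$ is the test $(E,\pi+\pi')$ of $f$. By Lemma 2, coupling preserves tightness and exactness and does not increase the indices. Hence Theorem 1 applies to each coupled game. In (b), exchange the players if necessary.

*Necessity of the conditions on the systems.* Let $\ell'\le f$ and $\ell\le k$ be affine. The affine coupling $(0,-\ell',-\ell)$ satisfies Assumption 1. Its values are

$$V_M=-\inf(f-\ell')+\inf(k-\ell),$$

$$V_I=-\inf(f-\ell')+\sup\{c:\ \ell+c=\ell_\lambda\text{ for some }\lambda\}.$$

If they are equal, the last supremum is non-negative, so (2) is tight. If Program I also has an optimal solution, that supremum is attained, so (2) is exact. System (1) is treated symmetrically.

*Necessity of the conditions on the tests.* By symmetry it suffices to consider tests of $f$. A test that is not normal has $\operatorname{val}>-\infty$, and Lemma 6 gives a coupling with

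$$V_M=-\operatorname{val}<-\operatorname{lag}\le V_N.$$

Here $P_\infty\ne\emptyset$ if the test is consistent, and $Q_\infty\ne\emptyset$ if it is dual consistent. This proves necessity in (a) and (b).

In (c), a doubly consistent test yields a coupling satisfying Assumption 1. By Lemma 1 its game has a saddle point, and by Lemma 6(iii) the test is solvable.

It remains to treat affine couplings in (b). Take a test $(E,\pi)$ that is not normal. If it is consistent, (F1) gives an affine $\ell\le\pi$ for which val is unchanged. If it is inconsistent but dual consistent, (F1) gives an affine $\ell\le\pi$ that preserves dual consistency. In either case lag does not increase, so $(E,\ell)$ is not normal. Now apply the last two assertions of Lemma 6. ∎

For $g=h=0$ the tests can be replaced by geometry. Put $\operatorname{ind}P=\operatorname{ind}\delta_P$. Since $\operatorname{dom}\delta_P^*$ is a convex cone, the maximum defining the index is attained at $0$. Thus $\operatorname{ind}P$ is the codimension of the space of linear functions bounded on $P$. It vanishes exactly when $P$ is bounded.

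**Definition.** A convex set $D$ is *accessible* if it contains the half-open segment $[x,z)$ whenever $x\in D$, $z\in\operatorname{cl}D$ and $z\ne x$. The *depth* $\operatorname{dep}P\in\{0,1,\dots,\infty\}$ is the supremum of those $s$ for which every linear image of $P$ in $\mathbb R^{s+1}$ is accessible. The set $P$ is *locally polyhedral* if the cone $\mathbb R_+(P-p)$ is polyhedral for every $p\in P$.

**Theorem 3.** *Let $P$ and $Q$ be non-empty closed convex sets. Consider all payoffs $-\pi(p)+p^TAq+\rho(q)$ on $P\times Q$ with $\pi,\rho$ piecewise linear.*

(a) *Every such game with finite $V_M,V_N$ has $V_M=V_N$ if and only if*

$$\operatorname{ind}Q\le\operatorname{dep}P\qquad\text{and}\qquad\operatorname{ind}P\le\operatorname{dep}Q.\tag{12}$$

(b) *Every such game has $V_M=V_N$ or $(V_M,V_N)=(-\infty,+\infty)$ if and only if (12) holds and all linear images of $P$ in $\mathbb R^{\operatorname{ind}Q}$ and of $Q$ in $\mathbb R^{\operatorname{ind}P}$ are closed. The same criterion holds if only biaffine payoffs are considered.*

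(c) *Every such game with finite $V_M,V_N$ has a saddle point if and only if all linear images of $P$ and $Q$ are closed, and each set is locally polyhedral whenever the other is unbounded.*

*Proof.* Choose exact systems for $\delta_P$ and $\delta_Q$. Then combine Lemma 1, Theorem 2, and Theorem A1 of the Appendix. ∎

Theorem A2 shows that every combination of a positive index and a finite depth occurs in (12).

## 5. Relation of the Conditions to the Literature

Theorem 1(c) contains [6, Theorem 3]. The closed moment cones assumed there make both systems exact, by the infinite Farkas lemma [6, Appendix, Lemma 1].

To compare the recession conditions, suppose that $d$ satisfies (3). The recession function $k0^+$ is the support function of $\operatorname{dom}k^*$. Hence $d\in0^+Q$, and $p^TAd+(h0^+)(d)\le0$ on $\operatorname{dom}f$. By closedness of the moment cone, this inequality follows from a finite non-negative combination of vertical inequalities in (1). By Assumption 2 of [6], these are constraints of $P$. This is the situation excluded by condition (ii) of [6, Theorem 3]. Condition (i) does the same for player I.

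The hypotheses of [6] therefore yield $\bar p,\bar q$ such that $\bar p$, $A\bar q$, $\bar q$, $-A^T\bar p$ lie in the relative interiors of the domains of $f$, $f^*$, $k$, $k^*$, respectively. Every anchored test then has a minimizer, by the polyhedral form of Fenchel's theorem [16, Theorem 31.1], and a multiplier, by (F3).

Theorem 1(c) also covers all polyhedral games satisfying Assumption 1, since their tests are linear programs. Many of these violate the recession conditions of [6].

The results of Rockafellar [17], Bertsekas [2] and Tseng [19] on programs without a duality gap can be used to verify tests. For instance, [17] shows that a consistent program has no Lagrangian gap if its objective and its finitely many constraint functions are finite and faithfully convex. This means that each is convex, and affine on a segment only if affine on the whole line through it.

**Corollary 2.1.** *Let $-g$ and $h$ be real analytic convex functions on the whole space, and let $P,Q$ be defined by finitely many inequalities $c\le0$ with $c$ of the same kind. Then Assumption 1 implies $V_M=V_N$. If the systems are tight, all four values agree.*

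*Proof.* Analytic convex functions are faithfully convex. By [17], consistent tests with affine $\pi$ are normal, since leaving the constraints of $P$ or $Q$ undualized can only raise the dual value. By (F1), all consistent tests are normal. Apply Theorem 2(a) with exact systems to get $V_M=V_N$, and then Lemma 1 for the given systems. ∎

The closest earlier characterizations are of two kinds.

The first kind fixes the coupling. Borwein, Burachik and Yao [3] characterize zero Fenchel gap under all linear perturbations by a joint condition on sums of $\varepsilon$-subdifferentials. Gwinner and Oettli [10] obtain inf-sup theorems from an abstract closedness assumption. Theorem 2 lets the matrix vary, and its conditions separate the players.

The second kind concerns a single convex program. Shapiro and Nemirovski [18] show that only polyhedral cones give perfect duality for all conic linear programs. The corresponding question for finite gaps is studied by Zălinescu [21] and Lourenço [13]. Ernst and Volle [9] characterize objectives, and feasible sets, that never give a gap. In these problems the opponent is a vector of multipliers, whereas here both players are arbitrary. Exactness of a system is a form of the uniform duality of Duffin, Jeroslow and Karlovitz [8].

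In another direction, Dimou [7] relates games to conic programs in reflexive Banach spaces, chiefly for strategy sets that are bases of cones. In finite dimensions those bases are compact and have index $0$.

The study of closed projections of convex sets goes back to Mirkil [15] and Klee [12]; see also [14]. Parts (a) and (b) of Theorem 3 do not require all projections to be closed. For example, let $P=Q$ be the set of index $1$ and depth $1$ in Theorem A2. It has a non-closed projection, and a finite gap against the opponent $\mathbb R^2$ for some payoff. Nevertheless, every game of Theorem 3 on $P\times Q$ is in perfect duality.

## 6. A Simple Example of Two Rival Producers

Each of two firms produces net output $x_1$ from labor $x_2\ge x_1^2$. Each also sets the wage $x_3\ge0$ that its rival must pay. Thus

$$P=Q=\{x\in\mathbb R^3:\ x_1^2\le x_2,\ x_3\ge0\}.$$

The payoff is the difference of the profits,

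$$K(p,q)=(p_1-q_3p_2)-(q_1-p_3q_2).$$

Raising the rival's wage is an escape direction for each firm, so both recession conditions of [6] fail. Assumption 1 holds, and Corollary 2.1 gives $V_M=V_N$.

This can be checked directly. The set $P_\infty$ consists of the points $(0,0,p_3)$ with $p_3>0$, and such a point guarantees $-1/(4p_3)$. Hence $V_M=0$, and by symmetry $V_N=0$. Neither value is attained, so no theorem that asserts attainment on one side applies.

For system (2) take

$$q_0+q_1\ge0,\qquad q_3\ge0,\qquad q_2-2\beta q_1\ge-\beta^2\quad(\beta\in\mathbb R).$$

For $\beta>0$, put weight $1$ on the first inequality and weight $1/(2\beta)$ on the tangent indexed by $\beta$. With $p_0=0$ and $p=(0,0,1/(2\beta))$, this is feasible for Program I and has value $-\beta/2$. So $V_I=0$, and the symmetric system gives $V_{II}=0$.

Now give the first firm constant returns to scale, a free second input $p_4$, and unit capacity:

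$$P'=\{p\in\mathbb R^4_+:\ p_1\le1,\ p_1^2\le p_2p_4\}.$$

The same payoff still has $V_M=0$. The second firm must choose $q_1=q_2=0$ to keep its loss finite. Against any announced wage, the first firm can then produce one unit with arbitrarily little labor. So $V_N=1$.

The image of $P'$ in the $(p_1,p_2)$-plane contains $(0,0)$, has $(1,0)$ in its closure, and omits the points between them. Hence $\operatorname{dep}P'=0$. By Theorem 3(a), this technology produces a finite gap, for a suitable payoff, against every unbounded closed convex strategy set.

## 7. Conclusions

For separable concave-convex problems in finite dimensions, we have found necessary and sufficient conditions for the separably-infinite reduction to hold under all couplings. They cover equality of finite values, perfect duality, and the existence of optimal solutions. Each condition concerns one player's inequality system and linearly constrained problems, and uses only the index of the other player.

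The necessity statements concern all couplings at once. For one prescribed game, Theorem 1 gives sufficient conditions only. In the case of optimal solutions they are strictly weaker than those of [6].

## Appendix

We use Mirkil's theorem [15] in the form stated in [14, Lemma 1]: a convex cone whose linear images in the plane are all closed is polyhedral.

**Theorem A1.** *Let $P$ be non-empty, closed and convex, and consider the tests of $\delta_P$ of order $s$.*

(a) *If $\operatorname{dep}P\ge s$, every consistent test is normal. Otherwise some doubly consistent test is not normal.*

(b) *Every inconsistent but dual consistent test is normal if and only if all linear images of $P$ in $\mathbb R^s$ are closed.*

(c) *Every doubly consistent test is solvable if and only if all linear images of $P$ are closed and, when $s\ge1$, $P$ is locally polyhedral.*

*Proof.* Throughout, write $E=a^{-1}(0)$ with $a$ an affine map into $\mathbb R^s$.

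(a) Let $\operatorname{dep}P\ge s$, and take a consistent test. We may assume that val is finite and, by (F1), that $\pi=\ell$ is affine. By (F3) it suffices to show that

$$\omega(z)=\inf\{\ell(p):p\in P,\ a(p)=z\}$$

is lower semicontinuous at $0$.

If it is not, there are $\alpha<\omega(0)$ and $p_i\in P$ with $a(p_i)\to0$ and $\ell(p_i)<\alpha$. Fix $\bar p\in P\cap E$. Moving $p_i$ toward $\bar p$, we can arrange that $\ell(p_i)=\alpha$ while still $a(p_i)\to0$. The accessible set $(a,\ell)(P)$ contains $(0,\ell(\bar p))$ and has $(0,\alpha)$ in its closure. Hence $\omega(0)\le\alpha$, a contradiction.

Conversely, suppose that all doubly consistent tests are normal. Let $D$ be a linear image of $P$ in $\mathbb R^{s+1}$, and take distinct $x\in D$ and $z\in\operatorname{cl}D$. Choose affine coordinates in which $x=(0,0)$ and $z=(0,1)$, and write $D=(a,\ell)(P)$.

The test with $\pi=\max\{-\ell,-1\}$ is doubly consistent. Since $z\in\operatorname{cl}D$, it has $\operatorname{lag}=-1$. Normality gives points $(0,t)\in D$ with $t>1-\varepsilon$, for every $\varepsilon>0$. Thus $[x,z)\subset D$.

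(b) If $a(P)$ is closed and omits $0$, some $y$ satisfies $y^Ta\ge1$ on $P$. Adding large multiples of $y^Ta$ to a multiplier with finite dual value gives $\operatorname{lag}=+\infty$. Conversely, if $L$ is linear and $z\in\operatorname{cl}(LP)\setminus LP$, the test $(L^{-1}z,0)$ has $\operatorname{val}=+\infty$ and $\operatorname{lag}=0$.

(c) Suppose that the doubly consistent tests are solvable. The tests $(\mathbb R^m,\|Lp-z\|_1)$ show that every linear image $LP$ is closed.

Let $s\ge1$. Translate a given point of $P$ to $0$, and put $T=\mathbb R_+P$. If a planar image of $T$ is not closed, choose linear coordinates $(a,\ell)$ in which $(0,-1)$ is a missing limit point. Then $\ell\ge0$ on $P\cap\{a=0\}$. A multiplier for the test with $\pi=\max\{\ell,-1\}$ gives $\ell+ya\ge0$ near $0$ in $P$, and hence on $T$. This inequality fails at the limit point $(0,-1)$, a contradiction. So $T$ is polyhedral by Mirkil's theorem.

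For the converse, we first recall that intersecting with a half-space $\{b\ge0\}$ preserves closedness of all linear images (compare [12]). Let $p_i\in P$, $b(p_i)\ge0$, and $Lp_i\to z$. Choose $p\in P$ with $Lp=z$. If $b(p)\ge0$ there is nothing to prove. Otherwise the segments $[p,p_i]$ meet $\{b=0\}$ at points whose images tend to $z$. Closedness of $(L,b)(P)$ then gives a point of $P$ with $L=z$ and $b=0$.

It follows that the intersection of $P$ with any polyhedron has closed linear images. Apply this to $E$ intersected with each region on which one piece of $\pi$ is maximal. We find that every doubly consistent test has a minimizer $p^*$.

For $s=0$ no multiplier is needed. For $s\ge1$, convexity shows that $p^*$ also minimizes $\pi$ on the polyhedron $E\cap(p^*+\mathbb R_+(P-p^*))$. Linear programming duality gives $b\in E^0$ with $\pi+b\ge\pi(p^*)$ on $p^*+\mathbb R_+(P-p^*)$, and hence on $P$. ∎

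**Theorem A2.** *For all integers $r\ge1$ and $s\ge0$ there is a closed convex set of index $r$ and depth $s$ whose linear images in $\mathbb R^s$ are all closed.*

*Proof.* For $x=(x_0,\dots,x_s)$ write $x(\tau)=\sum_ix_i\tau^i$, and let

$$G=\{x\in[-1,1]^{s+1}:\ x(\tau)+\tau^{s+1}\ge0\ \text{ for }0\le\tau\le1\}.$$

Considering small $\tau$ shows that every non-zero point of $G$ is lexicographically positive. Conversely, a lexicographically positive $x$ has $x(\tau)\ge0$ for small $\tau\ge0$, so $\varepsilon x\in G$ for small $\varepsilon>0$.

Define

$$S=\{(x,\xi,t)\in G\times[0,1]\times\mathbb R_+:\ \xi^2\le t\,(\tau^{-s}x(\tau)+2\tau)\ \text{ for }0<\tau\le1\}.$$

For $x\in G$, the factor in parentheses is affine in $x$ and at least $\tau$. Hence $S$ is closed and convex. Its recession cone is the ray through $(0,0,1)$, and $\operatorname{ind}S=1$.

The infimum of that factor over $\tau$ is $0$ when $x=0$. For $x\ne0$ it is positive, because the limit as $\tau\downarrow0$ is positive or $+\infty$. So deleting $t$ projects $S$ onto

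$$D=\big((G\setminus\{0\})\times[0,1]\big)\cup\{(0,0)\}\subset\mathbb R^{s+2}.$$

This set is not accessible, and therefore $\operatorname{dep}S\le s$.

A linear map that does not annihilate $(0,0,1)$ maps $S$ onto a closed set [16, Theorem 9.1]. Every other image of $S$ has the form $LD$, and its closure is $L(G\times[0,1])$.

Suppose that $L$ maps into $\mathbb R^{s+1}$. Its kernel contains some $(x',\xi')\ne0$. If $x'=0$, then $L(0,\xi)=L(0,0)$ for all $\xi$, so $LD$ is closed. Otherwise we may take $x'$ lexicographically positive. For $0<\xi<1$ and small $\varepsilon>0$,

$$L(0,\xi)=L(\varepsilon x',\xi+\varepsilon\xi')\in LD.$$

Thus the convex set $LD$ lacks at most one point of its closure, namely $L(0,1)$, and is accessible. Hence $\operatorname{dep}S=s$.

If $L$ maps into $\mathbb R^s$, the kernel vector can be chosen with $\xi'=0$. The same argument then covers $\xi=1$, so $LD$ is closed.

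Finally, $S\times\mathbb R^{r-1}$ has index $r$ and has $D$ as an image. Each of its images in $\mathbb R^j$ is the orthogonal sum of a subspace $W$ and an image of $S$ in $W^\perp$. So it has depth $s$, and its images in $\mathbb R^s$ are closed. ∎
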